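# Making an Unknown Censoring Distribution Known: a Sharp Smoothness Condition with Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Synthetic responses reduce censored regression to ordinary regression when the censoring distribution is known. We ask when a sample with unknown, conditionally independent censoring can be transformed, with vanishing total variation error, into an i.i.d. sample of proportional size with a prescribed censoring distribution. Follow-up is finite, the covariate density on $[0,1]^d$ and the lifetime hazard are bounded above and below, and the hazard has Hölder smoothness $\alpha$ in the covariate and $\gamma\ge0$ in time. The censoring is subject only to a positivity condition. For $d\le3$, a uniformly valid transformation exists if and only if $\alpha>d/2$. For $d\ge4$, it exists if and only if $\gamma>0$ and $d/\alpha+(d-4)/\{(d+2)\gamma\}<2$. We find the optimal proportion when the condition holds, and the exponent of the attainable sample size when it fails. Under the condition, any uniformly consistent pilot estimator of the censoring distribution can be made the true censoring distribution, at the cost of an arbitrarily small fraction of the data. This yields a data-driven choice of guide and bandwidth in guided censored regression.

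Key words: Counting processes, guided regression, Le Cam deficiency, positive operators, right censoring, synthetic data

## 1 Introduction

Much work on censored regression consists of carrying a method over from complete data. A standard device is the synthetic response of Koul *et al.* (1981); see also Leurgans (1987) and Fan & Gijbels (1994). If the conditional censoring distribution $G$ is known, synthetic responses are i.i.d. and conditionally unbiased, so ordinary regression theory applies to them. Both properties are lost when $G$ is estimated, and each method then needs its own analysis.

The guided local linear estimator of Talamakrouni *et al.* (2015) shows what is involved. These authors estimate $G$ by the method of Beran (1981). To make its error negligible with one covariate, they use four derivatives, a higher order kernel and a relation between two bandwidths. They leave the selection of the guide aside, and report that they know of no consistent bandwidth selector. Doubly robust responses (Rubin & van der Laan, 2007) reduce the bias to a product of estimation errors, which must still be compared with the accuracy of each method.

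This paper asks when the difficulty can be removed for all methods at once. We choose a censoring distribution $G_0$ and transform the data so that, up to a vanishing error in total variation, they are an i.i.d. sample censored by $G_0$. One may choose no censoring before the end of follow-up, or take for $G_0$ a rough estimate of $G$. Smoothness is assumed only for the lifetime hazard, of order $\alpha$ in the $d$ covariates and $\gamma$ in time. The function $G$ may be discontinuous in both arguments.

Under the boundedness and positivity conditions of Section 3, the answer is governed by

$$\kappa=\frac{2\alpha}{d}\cdot\frac{\min(\alpha,2)+(d+2)\gamma}{\alpha+(d+2)\gamma}. \tag{1}$$

A sample of size proportional to $n$ can be produced, uniformly over the model, if and only if $\kappa>1$. Otherwise the attainable size is $n^{\kappa+o(1)}$. The inequality $\kappa>1$ is equivalent to

$$\alpha>\frac d2\quad\text{for }d\le3,\qquad\qquad \gamma>0\ \text{ and }\ \frac d\alpha+\frac{d-4}{(d+2)\gamma}<2\quad\text{for }d\ge4. \tag{2}$$

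The threshold $d/2$ is familiar from asymptotic equivalence (Brown & Low, 1996; Reiß, 2008), but here it is the whole answer only up to dimension three. From dimension four on, no order of smoothness in the covariate suffices by itself, and time enters as the fraction $(d-4)/(d+2)$ of a dimension.

The closest earlier constructions pass information between subjects at risk. They include the redistribution algorithm of Efron (1967) and the risk set imputation of Taylor *et al.* (2002). Rindt *et al.* (2019) use optimal transport to assign observed events to synthetic subjects, in order to test independence. Our construction also assigns events in this way, but it has to reproduce the joint law of the whole sample throughout the model. Thams *et al.* (2021) transfer tests by resampling under a distributional shift that is known or estimated well enough. The general idea of repairing a sample by using structure in its target law appears in Canonne *et al.* (2018). These works do not give a smoothness boundary for the present problem, and we know of no earlier occurrence of (1) or (2).

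Section 2 describes the transformation. Section 3 states matching positive and negative results. Section 4 applies them to complete-data methods and to guided regression, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and transformation procedure

### 2.1 Definitions and notations

Let $X\in[0,1]^d$ have density $f$. Time is scaled so that follow-up ends at 1. The lifetime $Y>0$ has conditional hazard $\lambda(t|x)$ on $[0,1]$, and the censoring time $C\in[0,1]$ is independent of $Y$ given $X$. Put $\bar G(t|x)=\Pr(C\ge t|X=x)$. We observe $n$ independent copies of $(X,T,\delta)$, where

$$T=\min(Y,C),\qquad \delta=\mathbf I(Y\le C).$$

Let $P$ be the law of one observation. Let $Q$ be the corresponding law when $G$ is replaced by a known conditional distribution $G_0$ on $[0,1]$, with $f$ and $\lambda$ unchanged. The deficiency of Le Cam (1964) is

$$\Delta_n(k)=\inf_{\mathcal K}\ \sup_{f,\lambda,G}\ \|\mathcal KP^n-Q^k\|.$$

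Here $\mathcal K$ ranges over randomized transformations of the data, the supremum is over the model of Assumption 1 below, and $\|\cdot\|$ is total variation distance, with values in $[0,1]$. Clearly $\Delta_n(k)$ is nondecreasing in $k$.

For $a>0$, the class $\mathcal H(a,L)$ consists of functions whose derivatives of orders $0,\ldots,\lceil a\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $a-\lceil a\rceil+1$ and constant $L$. Membership of $\mathcal H(0,L)$ requires only measurability and the bound $L$. We also write

$$s=\frac{d\kappa}2,\qquad \zeta=\frac{(d+2)\gamma}{\alpha+(d+2)\gamma}.$$

Thus $s=\alpha$ if $\alpha\le2$, and $s=2+(\alpha-2)\zeta$ if $\alpha>2$.

### 2.2 Synthetic samples with prescribed censoring

Fix $\epsilon\in(0,1)$ and $k\le(1-\epsilon)n$. The first $n_1=\lceil(1-\epsilon/2)n\rceil$ subjects are called *donors*, and the others are *auxiliary*. We create $k$ artificial subjects and let them take over deaths observed among the donors.

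**Step 1: cells.** On the torus $(\mathbb R/\mathbb Z)^d$, put $x(u)=(\sin^2\pi u_1,\ldots,\sin^2\pi u_d)$. Choose $U_i$ uniformly among the preimages of $X_i$. This removes the boundary. The density of $U_i$ is $f(x(u))\omega(u)$, where

$$\omega(u)=\prod_{a=1}^d\frac\pi2|\sin2\pi u_a|.$$

Write $\omega(A)=\int_A\omega$ and $\lambda_t(u)=\lambda(t|x(u))$. Starting from the whole torus, split each dyadic cube into $2^d$ children as long as its $\omega$-mass exceeds $(\log n)^2/n$. The final cubes are the *cells*.

**Step 2: weights.** Artificial subject $j\le k$ receives the covariate $U_j$ and an independently drawn censoring time $C_j^0\sim G_0(\cdot|X_j)$. It is at risk at $t$ if $C^0_j\ge t$ and it has not died before $t$.

Let its cell $I$ have side $w$, and put $q=\lceil(\log n)^2\rceil$. For each coordinate vector $e_a$ and each sign, let $I_{a,\pm}$ be whichever of $I\pm qwe_a$ and $I\pm2qwe_a$ has the larger $\omega$-mass. While $j$ is at risk, define probability weights $W_{ji}(t)$ on the donors with $T_i\ge t$ as follows. Mass $1-d/q$ is spread uniformly over those in $I$. The remaining mass is divided among the $2d$ cubes $I_{a,\pm}$, uniformly within each, so that

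$$\sum_iW_{ji}(t)(U_i-U_j)=0. \tag{3}$$

Differences are taken in local coordinates around $U_j$. Lemma 1 shows that such a division exists if these cubes and $I$ all contain donors at risk. We use the division of least Euclidean norm. For a function $g$, write

$$Sg=\sum_iW_{ji}(t)g(U_i),\qquad Dg=g(U_j)-Sg.$$

If $j$ is not at risk, its weights are zero.

**Step 3: transfer of deaths.** Put $b=1+\epsilon/8$ and move forward in time. When donor $i$ is observed to die at $t$, offer the death to at most one artificial subject, choosing $j$ with probability $bW_{ji}(t)$. That subject accepts, and dies at $t$, with probability $(1+\Xi)/b$. This is thinning in the sense of Lewis & Shedler (1979).

If $\alpha\le2$ or $\gamma=0$, take $\Xi=0$. Otherwise $\Xi$ is the following estimator of $D\lambda_t/S\lambda_t$.

**Step 4: correction when $\alpha>2$ and $\gamma>0$.** Half of the auxiliary subjects give a pilot estimator $\check\lambda$. It is the ratio of deaths to exposure on a regular grid in $(x,t)$ with mesh of order $n^{-1/(2d+2)}$, truncated to the known hazard range $[1/L,L]$.

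Fix integers $J>p\ge1$. Split the other half into equal parts indexed by $(w,r,l)$, where $w$ is a cell side, $0\le r\le p$ and $1\le l\le J$. For part $(w,r,l)$, choose dyadic numbers

$$h\asymp\upsilon^l,\qquad \ell\asymp h^{\alpha/\gamma},\qquad\text{where }\upsilon=w^{\zeta/(J+1)}.$$

Divide time into left-open windows of length $\ell$. In each dyadic cube $A$ of side $h$ that contains a cell of side $w$, use the subjects of this part, in index order, to form $N$ groups of size $M$, where

$$N=\big\lceil(\log n)^2\{1+n\omega(A)\ell\}\big\rceil,\qquad M=\Big\lfloor\frac{n\omega(A)}{N(\log n)^2}\Big\rfloor .$$

Let $z(v)$ be the vector of monomials of degree less than $\alpha$ in $(v-v_A)/h$, where $v_A$ is the centre of $A$. For a group, put $\Gamma(t)=M^{-1}\sum_i\mathbf I(T_i\ge t)z(U_i)z(U_i)^\top$. For $t$ in a window $B$, the group provides a smoothed least squares estimator of the type of Aalen (1980),

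$$\hat\lambda(v)=\frac1M\sum_i\delta_i\mathbf I(T_i\in B)\,K_B(t,T_i)\,z(v)^\top\Gamma(T_i)^{-1}z(U_i). \tag{4}$$

Here $K_B$ is the kernel of the projection in $L^2(B)$ onto polynomials of degree less than $\gamma$.

Suppose that $j$, whose cell has side $w$, receives an offer at $t$. For each $(r,l)$, take the first group in the cube containing $U_j$ that has not yet been used in the current window, and denote its estimator by $\hat\lambda_{r,l}$. Groups become available again in the next window. With $\check\lambda=\check\lambda(t|X_j)$, put $\xi_{r,0}=0$ and

$$\xi_{0,l}=D\hat\lambda_{0,l},\qquad \xi_{r,l}=1-S\hat\lambda_{r,l}/\check\lambda\quad(r\ge1).$$

The correction is

$$\Xi=\frac1{\check\lambda}\sum_{\nu=0}^p\ \sum_{\substack{l_0,\ldots,l_\nu\ge1\\ l_0+\cdots+l_\nu\le J}}\ \prod_{r=0}^\nu(\xi_{r,l_r}-\xi_{r,l_r-1}). \tag{5}$$

The restriction on the levels is the sparse tensor device of Smolyak (1963); see Kerkyacharian & Picard (1996) for a related use in functional estimation. As in a Bernoulli factory (Keane & O'Brien, 1994), what matters is that the acceptance probability lies in $[0,1]$ and has the right mean.

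The output consists of $X_j$, the follow-up time $T_j^0$ and the death indicator $\delta_j^0$ of each artificial subject. If any instruction cannot be carried out, the output is arbitrary.

## 3 Asymptotic results

Fix $d\ge1$, $\alpha>0$, $\gamma\ge0$, $L\ge2$ and $\rho\in(0,1)$. The model consists of all $(f,\lambda,G)$ that satisfy the following conditions.

**Assumption 1.**

(A.1) *$1/L\le f\le L$ on $[0,1]^d$.*

(A.2) *$\lambda$ is jointly measurable and $1/L\le\lambda\le L$. Moreover, $\lambda(t|\cdot)\in\mathcal H(\alpha,L)$ for every $t$, and $\lambda(\cdot|x)\in\mathcal H(\gamma,L)$ for every $x$.*

(A.3) *$\bar G(t|x)\ge\rho\,\bar G_0(t|x)$ for all $t\le1$ and all $x$, where the known $G_0$ satisfies $\bar G_0(1|x)\ge1/L$.*

### 3.1 Sample sizes that can be attained

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $k=k_n\le(1-\epsilon)\rho n$. If $\kappa\le1$, assume also that $k\le n^{\kappa-\epsilon}$. There are integers $p$ and $J$, depending only on $(d,\alpha,\gamma,\epsilon)$, for which the transformation $\mathcal K$ of Section 2.2 satisfies*

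$$\|\mathcal KP^n-Q^k\|\to0$$

*uniformly over all $f,\lambda,G$ and $G_0$ in Assumption 1.*

### 3.2 Sample sizes that cannot be attained

The next result applies to every transformation.

**Theorem 2.** *Consider the model of Assumption 1.*

(i) *There is a constant $c>0$ such that, for every sequence $k=k_n\le n$,*

$$\Delta_n(k)\ge1-\frac1{1+ckn^{-\kappa}}-o(1).$$

*This remains true if $f\in\mathcal H(s,L)$ and the censoring hazard on $[0,1)$ is required to be constant in time and to lie in a sufficiently large Hölder ball of order $s$ in $x$.*

(ii) *If $k_n\ge(1+\epsilon)\rho n$ for some $\epsilon>0$, then $\liminf\Delta_n(k_n)>0$.*

Together these theorems give our main result.

**Theorem 3.** *Consider the model of Assumption 1.*

(i) *If (2) holds, then $\Delta_n(\lfloor\vartheta n\rfloor)\to0$ for every $\vartheta\in(0,\rho)$ and for no $\vartheta>\rho$.*

(ii) *If (2) fails, then $\liminf\Delta_n(\lfloor\vartheta n\rfloor)>0$ for every $\vartheta>0$, while $\Delta_n(\lfloor n^\beta\rfloor)\to0$ for $0<\beta<\kappa$.*

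(iii) *If $\kappa<1$ and $k_n/n^\kappa\to\infty$, then $\Delta_n(k_n)\to1$.*

**Remark 1.** The exponent has the following informal explanation. To erase rough censoring, some deaths must be moved in the covariate by the spacing $w=n^{-1/d}$. A random move is a positive operator, and such operators saturate at order two (Korovkin, 1960). An error of order $w^2$ therefore remains.

A signed correction at spatial scale $h$ has relative size $(w/h)^2$. On a window of length $\ell$ it rests on about $nh^d\ell$ deaths, so it can be turned into a probability only if $(w/h)^2\lesssim nh^d\ell$. The remaining error is $(w/h)^2(h^\alpha+\ell^\gamma)$. For $\alpha>2$, its minimum under this constraint is of order $w^s$. The proof of Theorem 2 shows that no other method avoids the constraint.

**Remark 2.** For $d\le3$, Step 4 is unnecessary, since Theorem 1 can be applied with $\gamma=0$. One transformation then works for every $\alpha>d/2$, and it uses neither $\alpha$ nor $L$. For $d=6$ and $\alpha=6$, by contrast, a proportional sample exists exactly when $\gamma>1/4$.

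## 4 Applications

### 4.1 Complete data

Take $\bar G_0\equiv1$ on $[0,1]$. Then (A.3) says that censoring before the end of follow-up has conditional probability at most $1-\rho$, and $Q$ amounts to observing $(X,\min(Y,1))$. Under Assumption 1 and (2), any complete-data procedure can be applied to $\lfloor\vartheta n\rfloor$ artificial subjects, for any $\vartheta<\rho$. Its level, power, coverage and risk under bounded loss differ from their complete-data values by $o(1)$, uniformly over the model.

### 4.2 Guided regression

When $\rho$ is small, Section 4.1 discards many observations. This can be avoided by taking $G_0$ close to $G$. Let $\phi$ be bounded and vanish outside $[0,1]$, and put

$$m(x)=E\{\phi(Y)|X=x\},\qquad \sigma_*^2(x)=\operatorname{Var}\{\delta\phi(T)/\bar G(T|X)\,|\,X=x\}.$$

**Corollary 1.** *Assume (A.1), (A.2), (2) and $\inf_x\bar G(1|x)>1/L$. Let $G_0$ be estimated from $o(n)$ of the observations, with $\sup_{t,x}|\bar G_0-\bar G|\to0$ in probability. Fix $\epsilon\in(0,1/4)$, transform the other observations with $k=\lfloor(1-3\epsilon)n\rfloor$, and put $Y_j^*=\delta_j^0\phi(T_j^0)/\bar G_0(T_j^0|X_j)$.*

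(i) *Given $G_0$, the joint law of the pairs $(X_j,Y_j^*)$ is within $o_p(1)$ in total variation of that of an i.i.d. sample with design density $f$ and regression function exactly $m$. The conditional variance in that sample converges uniformly in probability to $\sigma_*^2$.*

(ii) *Hold out $\lfloor\epsilon n\rfloor$ pairs. From the others compute polynomially many estimators $\hat m_l$, truncated at $\pm\sup|\phi|$, and let $\hat m$ minimize the held-out squared error. Then*

$$\int(\hat m-m)^2f\le(1+\epsilon)\min_l\int(\hat m_l-m)^2f+O_p\Big(\frac{\log n}n\Big).$$

No rate is required of the pilot estimator. The candidates in (ii) may be guided local linear estimators with different guides and bandwidths, so this gives a solution to the selection problem raised by Talamakrouni *et al.* (2015). With one covariate, the smoothness requirement is $\alpha>1/2$. Our conditions concern the hazard and theirs concern subdistribution functions, so neither set contains the other.

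## 5 Conclusion

Under Assumption 1, condition (2) decides whether an unknown censoring distribution can be exchanged for a prescribed one while keeping a positive fraction of the sample. When it holds, methods justified for known censoring need no separate analysis. When it fails, no transformation offers this guarantee uniformly over the model.

For $\kappa\le1$ we have determined the exponent of the attainable sample size, but not its subpolynomial factor. The construction is asymptotic, Step 4 uses the smoothness indices, and its numerical performance has not been studied.

## Appendix: Proofs

Throughout, $n$ is large. The letter $c$ denotes a positive constant that may change. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n,f,\lambda,G$ or $G_0$. For a cube $A$, we write $3A$ for the concentric cube with three times its side.

**Proof of Theorem 1.** Since $x(u)$ is smooth, the periodic functions $\lambda_t$ lie in a fixed Hölder ball of order $\alpha$. We first check that the procedure can be carried out, and then compare the intensities of the artificial deaths with their targets.

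**Lemma 1.** *Let $I$ be a cell of side $w$.*

(a) *We have $\omega(I)\asymp(\log n)^2/n$, $\ n^{-1/d}\le w\le n^{-1/(3d)}$ and $\omega(I_{a,\pm})\gtrsim\omega(I)$.*

(b) *If $A\supset I$ is a dyadic cube of side $h\le1/4$, then $n\omega(A)\gtrsim(h/w)^d$ and $\omega(3A)\lesssim\omega(A)$. On the concentric cube of side $h/2$, we have $\omega\gtrsim\omega(A)/h^d$.*

(c) *If $I$ and all $I_{a,\pm}$ contain donors at risk, weights satisfying (3) exist. They are supported within distance $O(qw)$ of $U_j$.*

*Proof.* Let $\langle y\rangle$ be the distance from $y$ to $\frac12\mathbb Z$. Since $|\sin2\pi y|\asymp\langle y\rangle$, every cube $A$ of side $h\le1$ satisfies

$$\omega(A)\asymp h^d\prod_a(h+\langle v_a\rangle)\quad\text{for any }v\in A. \tag{6}$$

A dyadic cube and its parent therefore have comparable masses, and $w^{2d}\lesssim\omega(I)\lesssim w^d$. This gives the first two claims in (a). The third follows from (6) and $\langle y\rangle\le2\langle y+y'\rangle+\langle y+2y'\rangle$. Part (b) also follows from (6), because $\langle v_a\rangle\ge h/4$ on the smaller concentric cube.

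For (c), let $y_0$ and $y_{a,\pm}$ be the averages of $(U_i-U_j)/w$ over the donors at risk in $I$ and $I_{a,\pm}$. Then $|y_0|_\infty\le1$, and $y_{a,\pm}$ is within sup-distance 1 of $\pm qe_a$ or $\pm2qe_a$. Hence, for every $v$,

$$\max_{a,\pm}v^\top y_{a,\pm}\ge q|v|_\infty-|v|_1\ge(q-d)|v|_\infty.$$

The convex hull of the $y_{a,\pm}$ thus contains the $\ell_1$-ball of radius $q-d$. In particular it contains $-(q-d)y_0/d$, which gives (3). □

By (3) and Taylor's formula,

$$|D\lambda_t|\lesssim(qw)^{\min(\alpha,2)},\qquad |Dg|\lesssim(qw)^2\sup|\nabla^2g|, \tag{7}$$

where the supremum is over the convex hull of the points involved.

In Step 4 we have $h\gtrsim w^\zeta$ with $\zeta<1$, so these points lie in $3A$. Also $M\asymp\min\{n\omega(A),1/\ell\}/(\log n)^4$. Lemma 1 gives

$$M\ge n^c,\qquad M\ell\le1,\qquad \frac1{M\ell}\lesssim(\log n)^4\Big(1+\frac{w^d}{h^d\ell}\Big). \tag{8}$$

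Let $R_t(A)$ be the number of donors at risk in $A$, and put $r_t(A)=ER_t(A)$. By Assumption 1, $r_t(A)\asymp n\omega(A)$.

**Lemma 2.** *There is a constant $c_*>0$ such that the following statements hold with probability tending to one, uniformly over the model.*

(a) *$R_t(A)\ge(1-\epsilon/8)r_t(A)$ for all $t$, whenever $A$ is a cell or one of its chosen translates.*

(b) *In an i.i.d. sample of size $k$ censored by $G_0$ and lifted as in Step 1, the number $V_t(I)$ at risk in $I$ is at most $(1-3\epsilon/8)r_t(I)$, for all $t$ and all cells.*

(c) *When Step 4 is used, $\sup|\check\lambda-\lambda|\le n^{-c}$, with $c$ depending only on $(d,\gamma)$. All groups can be formed, and each set $3A\times B$ contains at most $N$ donor deaths. In every group, all eigenvalues of $\Gamma(1)$ are at least $c_*$, and each window contains fewer than $(\log n)^2$ deaths.*

*Proof.* There are polynomially many cubes, groups and windows, so it suffices to bound each failure probability by $O(e^{-c(\log n)^2})$.

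For (a), apply Chernoff's inequality to the number of donors in the cube. Conditionally on that number, apply the Dvoretzky-Kiefer-Wolfowitz inequality to their follow-up times.

For (b), we may increase $k$ to $\lfloor(1-\epsilon)\rho n\rfloor$. By (A.3),

$$EV_t(I)\le\frac k{\rho n_1}r_t(I)\le(1-\epsilon/2)r_t(I),$$

and the same two inequalities apply.

In each pilot box, the number of deaths and the exposure are sums of independent variables in $[0,1]$, with means of order $n^{1/2}$. By Bernstein's inequality, their relative errors are at most $n^{-1/5}$. The ratio of their means is a weighted average of $\lambda$ over the box. Since $\gamma>0$, this proves the claim on $\check\lambda$.

Each auxiliary part has size at least $cn/\log n$, whereas $NM\le n\omega(A)/(\log n)^2$. The expected number of donor deaths in $3A\times B$ is $O(n\omega(A)\ell)$. The expected number of deaths of a group in a window is at most $LM\ell\le L$. Chernoff's inequality gives the three counting claims.

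Finally, $\Pr(T\ge1|U)\ge\rho e^{-L}/L$. With Lemma 1(b), this bounds the eigenvalues of $E\Gamma(1)$ away from zero. Hoeffding's inequality and $M\ge n^c$ finish the proof. □

*An idealized procedure.* For the analysis we make three changes that use the true $\lambda$.

First, if the pilot bound in Lemma 2(c) fails, replace $\check\lambda$ by $\lambda$.

Second, let $\mathcal T_t$ be the Taylor polynomial of $\lambda_t$ at $v_A$ of degree $\lceil\alpha\rceil-1$. For a group, let $\chi(t')$ indicate that all eigenvalues of $\Gamma(t')$ are at least $c_*$ and that the group has had fewer than $(\log n)^2$ deaths in $B$ before $t'$. Multiply the $i$th summand of (4) by $\chi(T_i)$, and add

$$\int_BK_B(t,t')\{1-\chi(t')\}\mathcal T_{t'}(v)\,dt'.$$

If no group is available, use this formula with $\chi\equiv0$.

Third, call $t$ *infeasible* if a cube required in Step 2 has no donor at risk, or if $b\sum_jW_{ji}(t)>1$ for some $i$. This is a predictable condition. At infeasible times, make no offers and let the artificial subjects die at their true hazards, using independent randomness.

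Let $\mathcal F_0$ contain the pilot sample, all covariates $U_i$, and all real and artificial censoring times. Let $\mathcal F_t$ also contain the donor histories and the randomizations up to $t$. For each auxiliary group, it contains the history up to the start of the current window, or up to its end if the group has already been used in that window.

Consider an offer at time $t$. The offer, the choice of groups and everything revealed so far are determined without looking at these groups after the starts of their current windows. Conditionally on this information, the groups are therefore independent, and their surviving members continue with hazard $\lambda$. Write $E_*$ for this conditional expectation.

**Lemma 3.** *Let $\alpha>2$, $\gamma>0$ and $0<s'<s$. For suitable fixed $p$ and $J$, the idealized correction satisfies*

$$|\Xi|\le\epsilon/8,\qquad \Big|E_*\Xi-\frac{D\lambda_t}{S\lambda_t}\Big|\lesssim w^{s'}+n^{-1}.$$

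*Proof.* Consider one group. The death process of member $i$ has intensity $\mathbf I(T_i\ge t')\lambda_{t'}(U_i)$, and $\chi$ and $\Gamma$ are predictable for the group's own history. Least squares reproduces $\mathcal T_{t'}$, and $|\lambda_{t'}-\mathcal T_{t'}|\lesssim h^\alpha$ on $3A$. Thus, when $\chi(t')=1$,

$$\frac1M\sum_i\mathbf I(T_i\ge t')z(v)^\top\Gamma(t')^{-1}z(U_i)\lambda_{t'}(U_i)=\lambda_{t'}(v)+O(h^\alpha),\qquad v\in3A.$$

The kernel $K_B$ is $O(1/\ell)$ and reproduces polynomials of degree less than $\gamma$. It follows that

$$\sup_{3A}|E_*\hat\lambda-\lambda_t|\lesssim h^\alpha+\ell^\gamma\lesssim h^\alpha.$$

The polynomial $E_*\hat\lambda-\mathcal T_t$ is then $O(h^\alpha)$ on $3A$, so its second derivatives are $O(h^{\alpha-2})$. The same bound holds for the second derivatives of $\mathcal T_t-\lambda_t$.

Put $y=1-S\lambda_t/\check\lambda$ and $\eta=\upsilon^{\alpha-2}$. By (7), for $0\le l\le J$,

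$$|E_*\xi_{0,l}-D\lambda_t|\lesssim(qw)^2\eta^l,\qquad |E_*\xi_{r,l}-y|\lesssim\eta^l\quad(r\ge1).$$

For $1\le l\le J$, let $\Delta_{r,l}=E_*(\xi_{r,l}-\xi_{r,l-1})$. Define $\Delta_{r,J+1}$ so that $\sum_{l=1}^{J+1}\Delta_{r,l}$ equals $D\lambda_t$ for $r=0$ and $y$ for $r\ge1$. Then $|\Delta_{r,l}|\lesssim\eta^{l-1}$, with an extra factor $(qw)^2$ when $r=0$.

Expand $(D\lambda_t)y^\nu$ as the sum of all products $\prod_{r\le\nu}\Delta_{r,l_r}$. By conditional independence over $r$, the mean of the $\nu$th inner sum in (5) consists of the products with $\sum l_r\le J$. Each of the boundedly many other products is $O((qw)^2\eta^{J-p})$.

Moreover, $1/S\lambda_t=\check\lambda^{-1}\sum_{\nu\ge0}y^\nu$, and $|y|\lesssim n^{-c}$ with $c$ depending only on $(d,\gamma)$. Choose $p$ with $c(p+1)\ge1$. The bias of $\Xi$ is then at most a constant times

$$q^2w^{2+(\alpha-2)\zeta(J-p)/(J+1)}+n^{-1}.$$

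The exponent of $w$ tends to $s$ as $J\to\infty$, and $w\le n^{-1/(3d)}$. A sufficiently large $J$ gives the second claim.

For the first claim, the definition of $\chi$ and (8) give the deterministic bound

$$\sup_{3A}|\hat\lambda_{r,l}|\lesssim(\log n)^6\{1+w^d\upsilon^{-l(d+\alpha/\gamma)}\}.$$

Applying $D$ to this polynomial gains a factor $O((qw/h)^2)$, which is $O(q^2w^2\upsilon^{-2J})$. If $\sum l_r\le J$, then, since $w\le1$,

$$\prod_r\{1+w^d\upsilon^{-l_r(d+\alpha/\gamma)}\}\lesssim1+w^d\upsilon^{-J(d+\alpha/\gamma)}.$$

Using $\zeta(d+2+\alpha/\gamma)=d+2$, we obtain

$$|\Xi|\lesssim(\log n)^{6p+10}\{w^{2(1-\zeta)}+w^{(d+2)/(J+1)}\},$$

which tends to zero uniformly over the cells. □

**Lemma 4.** *For every $\kappa'\in(0,\kappa)$, the integers $p$ and $J$ can be chosen so that the law of the idealized output, including the $U_j$, is within total variation distance*

$$O\Big(\Big\{\frac{k(\log n)^2}n\sum_Iw_I^{d\kappa'}+\frac1n\Big\}^{1/2}\Big)$$

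*of that of an i.i.d. sample censored by $G_0$. Here $w_I$ is the side of cell $I$.*

*Proof.* The artificial death processes have no common jumps. At a feasible time, subject $j$, if at risk, receives offers with $\mathcal F_t$-intensity $bS\lambda_t$. Its death intensity is therefore

$$\lambda_j^\circ(t)=S\lambda_t\,(1+E_*\Xi),$$

where $E_*\Xi$ denotes the predictable mean for an offer to $j$ at $t$. At an infeasible time, $\lambda_j^\circ(t)=\lambda_t(U_j)$. In both cases $1/(2L)\le\lambda_j^\circ\le2L$.

Take $s'=d\kappa'/2$. Lemma 3, or (7) when $\Xi=0$, shows that

$$|\lambda_j^\circ(t)-\lambda_t(U_j)|\lesssim w_I^{s'}+n^{-1}\qquad\text{for }U_j\in I.$$

Change the measure by the bounded density

$$\mathcal D=\prod_{j\le k}\Big\{\frac{\lambda_{T_j^0}(U_j)}{\lambda_j^\circ(T_j^0)}\Big\}^{\delta_j^0}\exp\int_0^{T_j^0}\{\lambda_j^\circ(t)-\lambda_t(U_j)\}\,dt.$$

By Girsanov's theorem for point processes (Brémaud, 1981, Section VI.2), the law on $\mathcal F_0$ is unchanged, and subject $j$ now has intensity $\lambda_t(U_j)$ while at risk. Intensities that depend only on $\mathcal F_0$ and on the past of a multivariate point process determine its conditional law given $\mathcal F_0$ (Jacod, 1975). Under the new measure, the output therefore has exactly the target law.

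Since $a\log(a/a')-a+a'\le(a-a')^2/a'$, the Kullback-Leibler divergence between the two measures is

$$E(-\log\mathcal D)\le L\sum_jE\int_0^{T_j^0}\{\lambda_j^\circ(t)-\lambda_t(U_j)\}^2dt\lesssim k\sum_I\omega(I)w_I^{2s'}+\frac k{n^2}.$$

Pinsker's inequality and Lemma 1(a) give the result. □

We now finish the proof of Theorem 1. There are at most $n$ cells, and $\sum_Iw_I^d=1$. If $\kappa>1$, take $\kappa'\in(1,\kappa)$, so that $\sum_Iw_I^{d\kappa'}\le n^{-(\kappa'-1)/3}$. If $\kappa\le1$, take a positive $\kappa'\in(\kappa-\epsilon,\kappa)$, so that $\sum_Iw_I^{d\kappa'}\le n^{1-\kappa'}$ by concavity. In both cases the bound in Lemma 4 tends to zero.

It follows that Lemma 2(b) also holds for the idealized output with probability tending to one. On that event and the event in Lemma 2(a),

$$V_t(I)/R_t(I)\le1-\epsilon/4,\qquad V_t(I)/R_t(I_{a,\pm})\lesssim1.$$

For each of the $O(\log n)$ cell sizes, a donor belongs to at most $4d$ chosen translates. Hence

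$$\sum_jW_{ji}(t)\le1-\epsilon/4+O(q^{-1}\log n)\le1/b,$$

and every time is feasible. On the event in Lemma 2(c), the pilot is unchanged and groups never run out. Also $\chi\equiv1$, because $\Gamma(t)-\Gamma(1)$ is positive semidefinite. The actual and idealized outputs thus coincide with probability tending to one, uniformly. □

**Proof of Theorem 2(i).** We construct a parametric family and a direction, depending on the output, along which the log-likelihoods of the data and of the output have very different derivatives. Integration by parts against a prior, as in the van Trees inequality (Gill & Levit, 1995), then bounds the probability that the transformation succeeds.

The claim is trivial along subsequences on which $kn^{-\kappa}\to0$. We may therefore assume that $\kappa\le1$ and $k\to\infty$. We work in the original coordinates, and the scales and cells below are new.

*Scales.* Let $a\in(0,1)$ be a small constant, and choose a dyadic $w$ with $2^{-d}a<nw^d\le a$. Choose dyadic $h$ and $\ell$ with

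$$h=w,\ \ \ell\asymp w^{\alpha/(\gamma+1)}\quad(\alpha\le2),\qquad\qquad h\asymp w^\zeta,\ \ \ell=(w/h)^{d+2}\quad(\alpha>2).$$

In the second case take $h=1$ if $\gamma=0$. In both cases $nh^d\ell\le n^{-c}$, and

$$h^\alpha\lesssim\ell^\gamma,\qquad h^\alpha(w/h)^2\asymp w^s,\qquad (h/w)^2\ell\,(nh^d+\log n)\le a+o(1). \tag{9}$$

Also $(h/w)^2=o(n)$, because $\alpha>2$ and $\kappa\le1$ force $d\ge4$.

*The family.* Partition $[0,1]^d$ into cells $I$ of side $w$. Partition $[0,1]^d\times[1/2,1]$ into boxes $B$ of spatial side $h$ and time length $\ell$. Let $\psi_I$ and $\psi_B$ be rescaled copies of fixed smooth functions with values in $[0,1]$. Each is supported inside its cell or box, and equals one on the concentric set with half the side lengths.

Let $x_B$ be the spatial centre of $B$, and put $g_B(x)=(1,y^\top,|y|^2)^\top$ with $y=(x-x_B)/h$. For a vector $\theta$ with components $\theta_B\in[-1,1]^{d+2}$ and $\theta_I\in[-1,1]$, define

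$$\log\lambda(t|x)=c_1h^\alpha\sum_B\psi_B(x,t)\,\theta_B^\top g_B(x),\qquad v(x)=c_1w^s\sum_I\theta_I\psi_I(x).$$

Take $f=e^v/\int e^v$. On $[0,1)$, let the censoring hazard be $\mu(x)=\mu_0e^{-v(x)}$, where $\mu_0=\frac12\log(1/\rho)$.

For a small constant $c_1$, (9) shows that (A.1) and (A.2) hold. Moreover $\mu_0/2\le\mu\le2\mu_0$, so $\bar G\ge\rho$ and (A.3) holds. The functions $f$ and $\mu$ have the additional smoothness stated in the theorem. Put $c_0=\mu_0/4$.

Let $\iota_i=\mathbf I(\delta_i=0,T_i<1)$. The log-likelihood of the data is

$$\mathcal L=\sum_{i\le n}\Big\{\log f(X_i)+\delta_i\log\lambda(T_i|X_i)-\int_0^{T_i}\lambda(t|X_i)dt+\iota_i\log\mu(X_i)-\mu(X_i)T_i\Big\}.$$

Up to terms free of $\theta$, the log-likelihood $\mathcal L^0$ of a target sample $(X_j^0,T_j^0,\delta_j^0)_{j\le k}$ has the same form without the terms in $\mu$.

*The direction.* Let $\mathcal Z$ be the set of $(x',t')$ that lie in the concentric half of a box and for which $x'$ is within sup-distance $w/8$ of the centre of its cell. Its volume is bounded away from zero, since either $h=w$ or $h/w\to\infty$. For $z=(x',t')\in\mathcal Z$, with box $B$ and cell $I$, put

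$$H_z(x,t)=(1+c_0)\,\psi_B(x,t)\Big(\frac{64|x-x'|^2}{w^2}-1\Big).$$

Let $\Phi_z$ be the direction in parameter space along which $\log\lambda$ has derivative $H_z$ and $v$ has derivative $\psi_I$. It involves only $\theta_B$ and $\theta_I$, and $|\Phi_z|\lesssim w^{-s}$ by (9). For a target sample, put $z_j=(X_j^0,T_j^0)$ and

$$\mathcal S=\{j:\delta_j^0=1,\ z_j\in\mathcal Z\},\qquad \Phi=\sum_{j\in\mathcal S}\Phi_{z_j}.$$

*Regular samples.* Call the data *regular* if they meet three conditions:

- Each dyadic cube of side $h$ contains at most $c_2(nh^d+\log n)$ covariates.
- Each cell contains at most $\log n$ covariates.
- Each box contains at most $c_3$ observed deaths.

For a target sample, let $N_1$ count the ordered pairs of distinct deaths in a common box, and let $N_2$ count the ordered pairs of distinct subjects in a common cell. Call it regular if it meets the same three conditions and

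$$|\mathcal S|\ge c_4k,\qquad (h/w)^2N_1+N_2\le c_5ak. \tag{10}$$

These definitions do not involve $\theta$.

For suitable constants independent of $a$, both kinds of sample are regular with probability tending to one, uniformly in $\theta$. The three counting conditions follow from binomial tail bounds. For the third, note that there are polynomially many boxes, each with expected count $O(n^{-c})$. The first part of (10) follows from Chebyshev's inequality, since $\bar G_0\ge1/L$.

The statistic in the second part of (10) is a sum over pairs. Its kernel lies in $[0,2(h/w)^2]$ and has conditional mean $O(a/n)$ given one argument. Its mean is therefore $O(ak)$, and its variance is

$$O\{k^2(h/w)^2/n+k^3/n^2\}=o(k^2).$$

Chebyshev's inequality applies again.

**Lemma 5.** *If $a$ is small enough, then for all regular data, all regular target samples and all $\theta$,*

$$\Phi^\top(\nabla\mathcal L-\nabla\mathcal L^0)\ge c_6k,\qquad |\Phi|^2\lesssim kw^{-2s},$$

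*where $c_6>0$. The first partial derivatives of $\mathcal L$ and $\mathcal L^0$, and the operator norms of their Hessians, are bounded by a constant.*

*Proof.* For $z=(x',t')\in\mathcal Z$ with cell $I$,

$$\Phi_z^\top\nabla\mathcal L=\sum_i\big[\delta_iH_z(X_i,T_i)+\psi_I(X_i)\{1-\iota_i+\mu(X_i)T_i\}\big]-\sum_i\int_0^{T_i}H_z(X_i,t)\lambda(t|X_i)dt-n\int\psi_If.$$

Every bracket is nonnegative. Indeed, its second term is always nonnegative. If its first term is negative, then $\delta_i=1$, $T_i\ge1/2$ and $|X_i-x'|<w/8$. In that case $\psi_I(X_i)=1$ and $\iota_i=0$, so the second term is at least $1+c_0$, while the first is at least $-(1+c_0)$.

The last two terms of the display are $O(a)$, by regularity, (9) and $|H_z|\lesssim(h/w)^2$. Summing over $\mathcal S$ gives

$$\Phi^\top\nabla\mathcal L\ge-O(ak).$$

In the corresponding formula for $\Phi_{z_j}^\top\nabla\mathcal L^0$, the bracket of subject $i$ is $\delta_i^0H_{z_j}(z_i)+\psi_I(X_i^0)$. For $i=j$ it equals $-(1+c_0)+1=-c_0$. Summed over $j\in\mathcal S$, the brackets with $i\ne j$ contribute $O\{(h/w)^2N_1+N_2\}=O(ak)$. The integral terms also contribute $O(ak)$, since $k\le n$. Thus

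$$\Phi^\top\nabla\mathcal L^0\le-c_0c_4k+O(ak).$$

The implied constants do not depend on $a$, so a small $a$ gives the first claim.

Two directions $\Phi_z$ are orthogonal unless they share a box or a cell. Hence $|\Phi|^2\lesssim w^{-2s}(k+N_1+N_2)\lesssim kw^{-2s}$.

A first derivative with respect to a coordinate of $\theta_B$ is $O[h^\alpha\{1+\ell(nh^d+\log n)\}]=O(1)$. One with respect to $\theta_I$ is $O(w^s\log n)=O(1)$. Apart from the normalization of $f$, each Hessian is block diagonal, with blocks of bounded size that obey the same bounds. The normalization contributes the covariance matrix of the variables $\psi_I(X)$, multiplied by a factor of size at most $nc_1^2w^{2s}$. The supports are disjoint, so this term has norm $O(nw^{d+2s})=O(1)$. □

Give the coordinates of $\theta$ independent prior densities $\cos^2(\pi\theta_r/2)$ on $[-1,1]$, and call the joint prior density $\varpi$. Let $\varpi_*$ be the posterior density given a regular sample of either kind. Both $\varpi_*$ and its gradient vanish on the boundary. For a fixed vector $e$, integration by parts gives

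$$\int(e^\top\nabla\log\varpi_*)\varpi_*=0,\qquad \int(e^\top\nabla\log\varpi_*)^2\varpi_*=-\int e^\top(\nabla^2\log\varpi_*)e\ \varpi_*\lesssim|e|^2. \tag{11}$$

For the last inequality, the likelihood part of the Hessian is bounded by Lemma 5. The prior part is diagonal, with entries $-(\pi^2/2)\sec^2(\pi\theta_r/2)$, which are integrable under the prior. Since the first partial derivatives of the log-likelihood are bounded, each marginal posterior density is at most a constant times the marginal prior density. This proves (11).

Now let $\mathcal K$ be any transformation, with worst-case error $\Delta$ over the family. Draw $\theta$ from the prior, data $O\sim P_\theta^n$, and the output $Z'$ of $\mathcal K$. Couple them with a sample $Z$ whose law given $\theta$ is $Q_\theta^k$, so that $\Pr(Z\ne Z')\le\Delta$. Define

$$\Lambda=\mathbf I(O\text{ and }Z'\text{ regular})\ \Phi(Z')^\top\{\nabla\log\varpi(\theta)+\nabla\mathcal L(\theta;O)\},$$

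$$\Lambda^0=\mathbf I(Z\text{ regular})\ \Phi(Z)^\top\{\nabla\log\varpi(\theta)+\nabla\mathcal L^0(\theta;Z)\}.$$

Because $\mathcal K$ does not use $\theta$, the posterior given $(O,Z')$ equals the posterior given $O$. Apply (11) conditionally on $(O,Z')$ for $\Lambda$, and conditionally on $Z$ for $\Lambda^0$. It follows that $\Lambda-\Lambda^0$ has mean zero and variance $O(kw^{-2s})$.

If $Z=Z'$ and both $O$ and $Z$ are regular, the prior terms cancel, and $\Lambda-\Lambda^0\ge c_6k$ by Lemma 5. Cantelli's inequality yields

$$1-\Delta-o(1)\le\Pr(\Lambda-\Lambda^0\ge c_6k)\le\frac1{1+ckw^{2s}}.$$

The $o(1)$ term does not depend on $\mathcal K$, and $w^{2s}\asymp n^{-\kappa}$. This proves (i). □

**Proof of Theorem 2(ii).** Take $f=1$, and compare the constant hazards $1$ and $1+n^{-1/2}$. Let $C=0$ with probability $1-\rho$, and otherwise draw $C$ from $G_0$. Then (A.3) holds.

Write $1-a_n$ for the Hellinger affinity of the two laws $Q$. Comparison with uncensored exponential variables gives $a_n\lesssim1/n$. The two probabilities of $\{T^0=1\}$ differ by at least $cn^{-1/2}$, so $a_n\gtrsim1/n$.

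Each $P$ is a mixture of the corresponding $Q$, with weight $\rho$, and a common law. By concavity, the affinity of the two laws $P$ is at least $1-\rho a_n$. A randomized transformation cannot decrease affinity, so the two output laws have affinity at least $(1-\rho a_n)^n$. The two target laws have affinity $(1-a_n)^k$. For $k\ge(1+\epsilon)\rho n$, the first number exceeds the second by an amount bounded away from zero. Since affinity is uniformly continuous in total variation, the two errors cannot both tend to zero along any subsequence. □

**Proof of Theorem 3.** If $\alpha\le2$, then $\kappa>1$ means $\alpha>d/2$, which requires $d\le3$. If $\alpha>2$, it means

$$(d+2)\gamma(2\alpha-d)>(d-4)\alpha.$$

This always holds for $d\le3$. For $d\ge4$ it is the second condition in (2), which itself forces $\alpha>2$. Hence (2) is equivalent to $\kappa>1$. All claims now follow from Theorems 1 and 2 and the monotonicity of $\Delta_n$. □

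**Proof of Corollary 1.** With probability tending to one, the estimated $G_0$ satisfies (A.3) with $\rho=1-\epsilon$. Also $k\le(1-\epsilon)^2\{n-o(n)\}$. Theorem 1 is uniform in $G_0$, so it applies conditionally on the pilot observations. Under $Q$,

$$E(Y^*|X=x)=m(x),\qquad E(Y^{*2}|X=x)=E\{\phi^2(Y)/\bar G_0(Y|x)\,|\,X=x\},$$

where the ratio is read as zero for $Y>1$. This proves (i).

By (i), it suffices to prove (ii) for an i.i.d. sample, for which we use the usual hold-out argument (Györfi *et al.*, 2002, Chapter 7). Condition on the training pairs, and put $R_l=\int(\hat m_l-m)^2f$. The variable $\{Y^*-\hat m_l(X)\}^2-\{Y^*-m(X)\}^2$ is bounded, with mean $R_l$ and variance $O(R_l)$. Let $\hat R_l$ be its held-out average. By Bernstein's inequality and a union bound, with probability tending to one,

$$|\hat R_l-R_l|\le\frac\epsilon3R_l+O\Big(\frac{\log n}n\Big)\qquad\text{for all }l.$$

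The selected estimator minimizes $\hat R_l$, and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. This proves (ii). □
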